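# Exponential Graph is Provably Optimal, and Provably Fragile, under Message Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

One-peer exponential graphs average exactly in $\log_2 n$ rounds when $n$ is a power of two. Ying et al. [1] proved this and showed that the rounds may be reordered or repeated freely. Their argument needs every message to arrive. We ask what exact averaging costs when some of these directed messages do not, and whether another topology would pay less.

Against $f$ lost messages, we prove that plain repetition cannot be improved. Every one-peer schedule with self-weights at least $1/2$ needs $(f+1)\log_2 n$ rounds, and the exponential graph attains this number. The reason is a min–max theorem valid for all topologies and weights. When each message is lost with a fixed probability, the exponential graph needs $\exp(n^{1+o(1)})$ rounds, even with the push-sum correction, and every positively weighted schedule of any degree needs $\Omega(n^{1/4})$. Losing entire rounds is much cheaper: $\log_2 n+\lfloor f/2\rfloor\log_2\log_2 n+O_f(1)$ rounds are necessary and sufficient, and here the exponential graph is not optimal.

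## 1 Introduction

Decentralized training replaces the global average by communication with a few neighbors. In the **one-peer exponential graph** [1, 2], node $i$ averages with nodes $i+1,i+2,i+4,\dots$ in turn. For $n=2^\tau$, any $\tau$ consecutive rounds produce the exact average. This **exact averaging** property drives the convergence proof in [1], and many later topologies were designed to have it [3–6].

The property is very flexible at the level of rounds: any sequence that contains every hop will do [1, Lemma 3]. It is natural to ask what happens at the level of single messages. The exponential graph is directed, so its failures are **one-way**: one node misses an update while all others proceed.

Running $f+1$ periods protects against $f$ losses, because one period is then untouched. This looks wasteful, as it spends $n\log_2 n$ messages to insure against each single loss. Fault-tolerant rumor spreading and sorting both do far better than repetition [7, 8]. We show that averaging does not.

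**Table 1.** Rounds needed for exactness, with $n=2^\tau$. In the second row, $p\in(0,1/2]$ is fixed and the success probability is $1/2$. Each theorem specifies its class of schedules.

| Failures | One-peer exponential graph | Best schedule | Theorem |
|---|---|---|---|
| Any $f$ messages | $(f+1)\tau$ | $(f+1)\tau$ | 2 |
| Each message with probability $p$ | $\exp(n^{1+o(1)})$ | at least $\frac12(pn)^{1/4}$ | 3, 4 |
| Any $f$ entire rounds | $(f+1)\tau$ | $\tau+\lfloor f/2\rfloor\log_2\tau+O_f(1)$ | 5 |

Our contributions are:

- We prove that a schedule tolerates $f$ losses if and only if it has $f+1$ disjoint sets of links, each of which guarantees exactness alone. The optimality of the exponential graph follows, with no slack in the constant.
- We prove that no fixed schedule with positive weights stays exact in polylogarithmic time under random one-way losses. For the exponential graph, we determine the logarithm of the required time up to polylogarithmic factors.
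- We determine the cost of losing entire rounds, exactly for $f\le3$ and up to an additive constant for each fixed $f$. The optimal topologies come from error-correcting codes.

## 2 Revisit Exact Averaging and Related Works

**Schedules.** There are $n\ge2$ nodes. Let $J=\frac1n\mathbf 1\mathbf 1^T$ and $Q=I-J$. A schedule has $T$ rounds and a finite set of *links*. Link $g$ belongs to round $t(g)$ and carries vectors $u_g,v_g\in\mathbb R^n$. The two main examples, each with a weight $w$, are:

- a *message* from $j$ to $i$, with $u_g=we_i$ and $v_g=e_j-e_i$, which updates node $i$;
- an *exchange*, with $u_g=w(e_i-e_j)$ and $v_g=e_j-e_i$, which updates both nodes or neither.

**Losses.** A loss pattern $z$ has $z_g=1$ if link $g$ is lost and $z_g=0$ otherwise. The weight matrices and their product are

$$W^{(t)}(z)=I+\sum_{g:\,t(g)=t}(1-z_g)\,u_gv_g^T,\qquad M(z)=W^{(T)}(z)\cdots W^{(1)}(z).$$

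Thus a node uses its own value in place of one that did not arrive.

**One-peer exponential graph.** Let $n=2^\tau$. In round $t$, every node $i\in\mathbb Z_n$ receives a message of weight $1/2$ from $i+h_t$. The hops $h_t$ cycle through $1,2,\dots,2^{\tau-1}$ in any fixed order. Without losses, any $\tau$ consecutive matrices multiply to $J$ [1, Lemma 3].

**Exactness.** We call $z$ *exact* if $QM(z)=0$, that is, if all nodes end with the same value for every input. A schedule is *$f$-tolerant* if every pattern with at most $f$ losses is exact. When the matrices are doubly stochastic, exactness means $M(z)=J$.

**Push-sum.** One-way losses destroy double stochasticity. The standard remedy on directed graphs is push-sum [9], which was used with the exponential graph in [2]. Each node hands a fraction $w$ of its value and of a scalar weight to a peer, and it outputs the ratio of the two. We let the sender keep any share that is not delivered.

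If $C$ is the product of these column-stochastic matrices, node $i$ outputs $(Cx)_i/(C\mathbf 1)_i$. All outputs equal the true average for every $x$ if and only if $QC^T=0$. The matrix $C^T$ is the product $M(z)$ of the schedule with time and messages reversed. Hence **our results on exactness are also results on computing the exact average by push-sum**.

**Assumptions.** Each result states which of the following it uses.

**A.1** [Positive weights] All links are messages with $w>0$, and the weights entering a node in one round sum to less than $1$. Degrees are unrestricted.

**A.2** [One lazy peer] All links are messages or exchanges with $0<w\le1/2$, and each node is updated by at most one link per round.

**A.3** [Random losses] Links are lost independently with probability $p\in(0,1/2]$.

The one-peer exponential graph satisfies A.1 and A.2.

### 2.1 Related Works

**Finite-time averaging.** The closest work is by Shi et al. [10], who found the least number of updates for finite-time gossip with weights $1/2$ and no losses. Theorem 2 extends their $n\log_2n$ bound to every $f$ and reuses their estimate on diagonal entries. Later constructions cover general $n$ [3–6], again with reliable links.

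**Unreliable links.** Consensus under packet loss has mostly been studied through asymptotic convergence and bias [11, 12]. Running sums [13] and channel coding [14] repair losses by adding memory, and [14] stresses the difference between symmetric and asymmetric erasures. Almost-sure finite-time convergence of random gossip is obtained in [15] by waiting for a favorable sequence of links. We know of no published lower bounds on the length of a loss-tolerant exact schedule beyond the lossless one.

**Borrowed ideas.** Theorem 1 is a linear-algebraic analogue of the duality between shortest paths and disjoint cuts, which underlies the length–width inequality of Moore and Shannon [16]. The new difficulty is that signals can cancel. Section 4 uses the Littlewood–Offord inequality of Erdős [17]. Section 5 combines the standard link between codes and Cayley graphs of $\mathbb F_2^\tau$ with resilient functions [18] and Rao's bound [19].

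**Note.** We study schedules fixed in advance, without retransmission or buffers. The lower bounds concern exactness and do not rule out fast approximate averaging.

## 3 Exponential Graph is Optimal against Worst-Case Losses

Call a set $S$ of links *safe* if every pattern that delivers all of $S$ is exact, whatever happens to the other links.

**Theorem 1** (Tolerance equals packing). *For arbitrary vectors $u_g,v_g$, a schedule is $f$-tolerant if and only if it has $f+1$ pairwise disjoint safe sets.* (Proof is in Appendix A.2.)

**Remark 1.** Tolerance only asks that each small set of losses be survived somehow, and different losses might be repaired by shared links. Theorem 1 says that such sharing never saves anything. The proof finds the safe sets and a smallest fatal set of losses by one breadth-first search.

**Corollary 1** (Repetition is optimal). *Fix any collection of permitted messages and exchanges, with arbitrary real weights and nonnegative costs. The infimum cost of an $f$-tolerant schedule is $f+1$ times that of a $0$-tolerant schedule.*

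Indeed, each safe set is a $0$-tolerant schedule by itself. Conversely, one of $f+1$ consecutive copies of a $0$-tolerant schedule suffers no loss, and agreement persists once it is reached.

**Theorem 2** (Optimal number of rounds). *Under A.2, every $f$-tolerant schedule has $T\ge(f+1)\log_2n$. For $n=2^\tau$, the one-peer exponential graph attains equality.* (Proof is in Appendix A.3.)

**Remark 2.** Theorem 2 needs some condition on the weights. If $w=1$ is allowed, every node can overwrite its value with that of its parent in a binary tree, in every round. This gives agreement in $f+\lfloor\log_2n\rfloor$ rounds, but it discards all inputs except one.

## 4 Exact Averaging is Fragile under Random Losses

We first consider plain mixing, without push-sum.

**Proposition 1** (Uncorrected mixing). *Under A.1 and A.3, every schedule of any length satisfies*

$$\Pr[M(z)=J]\le(1-p)^{n-1}.$$

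*For every $n$, some such schedule has $\Pr[M(z)=J]\ge(1-p)^{3n}$.* (Proof is in Appendix B.2.)

So the best success probability is $e^{-\Theta(pn)}$, and extra rounds cannot raise it further. Push-sum escapes this bound, since a single clean period makes it exact. The question becomes how long one has to wait.

**Theorem 3** (Every topology). *Under A.1 and A.3, every schedule satisfies*

$$\Pr[z\text{ is exact}]\le\frac{2T^2}{\sqrt{pn}}.$$

(Proof is in Appendix B.3.)

**Remark 3.** This places a threshold at $p=n^{-1+o(1)}$. If $p\le n^{-1-\varepsilon}$, one period of the exponential graph is exact with probability tending to one. If $p\ge n^{-1+\varepsilon}$, every schedule needs polynomially many rounds.

**Remark 4.** The theorem depends on losses being one-way. Suppose that the one-peer hypercube is run with exchanges, and each round is repeated $\lceil\log(n\tau)/\log(1/p)\rceil$ times. An exchange of weight $1/2$ is idempotent, so a union bound gives exactness with probability at least $1/2$ in $O(\log^2n)$ rounds. Theorem 3 shows that no arrangement of independent directed messages can imitate this.

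For the exponential graph itself, the wait is far longer.

**Theorem 4** (One-peer exponential graph). *Fix $p\in(0,1/2]$ and assume A.3. For all sufficiently large $n=2^\tau$, the first $T$ rounds of the one-peer exponential graph satisfy*

$$\Pr[z\text{ is exact}]\le T\exp(-n/\tau^{27}).$$

*Conversely, $\tau\lceil(1-p)^{-n\tau}\rceil$ rounds are exact with probability at least $1/2$.* (Proof is in Appendix B.4.)

**Remark 5.** The statement is asymptotic, and we have not optimized the exponent $27$. Showing that clean periods are rare would not prove it, since errors could cancel or die out gradually. We show instead that disagreement sustains itself: a message between unequal values injects fresh randomness, which keeps later values unequal.

## 5 Coded Graphs are Optimal against Lost Rounds

We now consider schedules of the form

$$W^{(t)}=(1-w_t)I+w_tP_t,\qquad 0<w_t<1, \tag{1}$$

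where the $P_t$ are arbitrary permutation matrices. An *outage* replaces one $W^{(t)}$ by $I$, as when all workers skip a communication step. For $n=2^\tau$, let $N(f)$ be the least length of a schedule (1) whose product is $J$ after any set of at most $f$ outages.

**Coded one-peer graph.** Label the nodes by $\mathbb F_2^\tau$. Let $y_1,\dots,y_T$ be the columns of a generator matrix of a binary code of dimension $\tau$. In round $t$, nodes $i$ and $i+y_t$ average their values.

**Theorem 5** (Outages). *Let $n=2^\tau$.*

1. *If every $P_t$ is a cyclic shift, tolerating $f$ outages takes $(f+1)\tau$ rounds.*
2. *$N(1)=\tau+1$, $N(2)=\min\{T:2^{T-\tau}\ge T+1\}$, and $N(3)=N(2)+1$.*
3. *For each fixed $f$, $N(f)=\tau+\lfloor f/2\rfloor\log_2\tau+O_f(1)$.*

*Coded one-peer graphs attain the values in parts 2 and 3.* (Proof is in Appendix C.)

**Remark 6.** A smaller failure can be harder to survive. For $n=16$, the Hamming code gives 7 rounds that survive the loss of any two entire rounds, where the exponential graph needs 12. Yet by Theorem 2, some single lost message breaks this schedule, because $7<2\log_216$.

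**Remark 7.** Let $\tau\ge3$, and suppose that any $2\tau$ consecutive iterations of training contain at most two outages. They may always hit hop $1$, and then the exponential graph never connects even nodes with odd nodes. The periodically repeated Hamming schedule still averages exactly over every window of $N(2)\le2\tau$ iterations. It therefore satisfies the window-contraction hypothesis used to analyze decentralized SGD in [20].

## 6 Conclusion and Future Works

Repeating the one-peer exponential graph is an optimal defense against a bounded number of lost messages. Against random one-way losses, no fixed schedule with positive weights is exact in polylogarithmic time. Against lost rounds, codes reduce the overhead to a lower-order term.

Two questions remain open. We do not know whether the polynomial bound of Theorem 3 can be made exponential for all schedules at fixed $p$. We also do not know whether Theorem 2 holds, up to a constant factor, for arbitrary positive self-weights.

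## References

[1] B. Ying, K. Yuan, Y. Chen, H. Hu, P. Pan, W. Yin. Exponential graph is provably efficient for decentralized deep training. NeurIPS, 2021.

[2] M. Assran, N. Loizou, N. Ballas, M. Rabbat. Stochastic gradient push for distributed deep learning. ICML, 2019.

[3] Y. Takezawa, R. Sato, H. Bao, K. Niwa, M. Yamada. Beyond exponential graph: Communication-efficient topologies for decentralized learning via finite-time convergence. NeurIPS, 2023.

[4] L. Ding, K. Jin, B. Ying, K. Yuan, W. Yin. DSGD-CECA: Decentralized SGD with communication-optimal exact consensus algorithm. ICML, 2023.

[5] E. D. H. Nguyen, X. Jiang, B. Ying, C. A. Uribe. On graphs with finite-time consensus and their use in gradient tracking. arXiv:2311.01317.

[6] X. Jiang, E. D. H. Nguyen, C. A. Uribe, B. Ying. Sparse factorization of the square all-ones matrix of arbitrary order. arXiv:2401.14596.

[7] A. Pelc. Fault-tolerant broadcasting and gossiping in communication networks. Networks, 1996.

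[8] A. C. Yao, F. F. Yao. On fault-tolerant networks for sorting. SIAM J. Comput., 1985.

[9] D. Kempe, A. Dobra, J. Gehrke. Gossip-based computation of aggregate information. FOCS, 2003.

[10] G. Shi, B. Li, M. Johansson, K. H. Johansson. Finite-time convergent gossiping. arXiv:1206.0992.

[11] F. Fagnani, S. Zampieri. Average consensus with packet drop communication. SIAM J. Control Optim., 2009.

[12] G. Shi, M. Johansson, K. H. Johansson. Randomized gossip algorithm with unreliable communication. arXiv:1203.6028.

[13] C. N. Hadjicostis, N. H. Vaidya, A. D. Domínguez-García. Robust distributed average consensus via exchange of running sums. IEEE Trans. Automat. Control, 2016.

[14] R. T. Sukhavasi, B. Hassibi. Tree codes improve convergence rate of consensus over erasure channels. arXiv:1204.0301.

[15] G. Shi, B. D. O. Anderson, K. H. Johansson. Consensus over random graph processes: Network Borel–Cantelli lemmas for almost sure convergence. arXiv:1112.1336.

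[16] E. F. Moore, C. E. Shannon. Reliable circuits using less reliable relays. J. Franklin Inst., 1956.

[17] P. Erdős. On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc., 1945.

[18] B. Chor, O. Goldreich, J. Håstad, J. Friedman, S. Rudich, R. Smolensky. The bit extraction problem or $t$-resilient functions. FOCS, 1985.

[19] C. R. Rao. Factorial experiments derivable from combinatorial arrangements of arrays. Suppl. J. Roy. Statist. Soc., 1947.

[20] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[21] C. McDiarmid. On the method of bounded differences. Surveys in Combinatorics, 1989.

[22] F. J. MacWilliams, N. J. A. Sloane. The Theory of Error-Correcting Codes. North-Holland, 1977.

## Appendix A: Worst-Case Losses

### A.1 Notations and a perturbation identity

Let $\Phi_{t,s}(z)=W^{(t)}(z)\cdots W^{(s+1)}(z)$, with $\Phi_{s,s}=I$. Define the *signal* on link $g$ and, for $t(h)<t(g)$, the *transfer* from $h$ to $g$:

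$$\alpha_g(z)=v_g^T\Phi_{t(g)-1,0}(z),\qquad c_{hg}(z)=v_g^T\Phi_{t(g)-1,t(h)}(z)\,u_h.$$

Signals are row vectors and transfers are scalars. Add a symbol $\infty$ with $t(\infty)=T+1$, and use $Q$ in place of $v_\infty^T$. Then $\alpha_\infty=QM$, and $c_{h\infty}$ is a column vector.

For two patterns $z,z'$, telescoping gives

$$\Phi_{t,0}(z')-\Phi_{t,0}(z)=\sum_{s\le t}\Phi_{t,s}(z)\big(W^{(s)}(z')-W^{(s)}(z)\big)\Phi_{s-1,0}(z').$$

Substituting the definition of $W^{(s)}$, we get

$$\Phi_{t,0}(z')-\Phi_{t,0}(z)=\sum_{h:\,t(h)\le t}(z_h-z'_h)\,\Phi_{t,t(h)}(z)u_h\,\alpha_h(z'). \tag{2}$$

Hence, for every link $g$ and for $g=\infty$,

$$\alpha_g(z')=\alpha_g(z)+\sum_{h:\,t(h)<t(g)}(z_h-z'_h)\,c_{hg}(z)\,\alpha_h(z'). \tag{3}$$

### A.2 Proof of Theorem 1

If there are $f+1$ disjoint safe sets, then $f$ losses miss one of them, so the schedule is $f$-tolerant.

Conversely, assume $f$-tolerance. Form a directed graph on the links, the symbol $\infty$, and a source $o$. Draw $o\to g$ if $\alpha_g(0)\ne0$. Draw $h\to g$ if $t(h)<t(g)$ and $c_{hg}(0)\neq0$. Let $d(g)$ be the distance from $o$, which may be infinite. By (3),

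$$\alpha_g(z)=\alpha_g(0)-\sum_{h:\,t(h)<t(g)}z_h\,c_{hg}(0)\,\alpha_h(z). \tag{4}$$

**Step 1: $d(\infty)\ge f+2$.** Otherwise take a shortest path $o,g_1,\dots,g_k,g_{k+1}=\infty$ with $0\le k\le f$. Let $z$ lose exactly $g_1,\dots,g_k$. Rounds increase along the path, so $\alpha_{g_1}(z)=\alpha_{g_1}(0)\ne0$. A shortest path has no shortcuts, so only one term of (4) survives at each later vertex:

$$\alpha_{g_{a+1}}(z)=-c_{g_ag_{a+1}}(0)\,\alpha_{g_a}(z).$$

Each step multiplies a nonzero row by a nonzero scalar or, at the last step, by a nonzero column. Thus $\alpha_\infty(z)\ne0$, which contradicts tolerance.

**Step 2: the layers are safe.** For $1\le\ell\le f+1$, let $S_\ell=\{g:d(g)=\ell\}$. These are disjoint sets of links. Let $z$ deliver all of $S_\ell$. We show by induction on $t(g)$ that $\alpha_g(z)=0$ whenever $d(g)>\ell$.

In (4), $\alpha_g(0)=0$ because $d(g)>1$. Each term of the sum also vanishes:

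- If $d(h)<\ell$, then $c_{hg}(0)=0$, since otherwise $d(g)\le\ell$.
- If $d(h)=\ell$, then $z_h=0$.
- If $d(h)>\ell$, then $\alpha_h(z)=0$ by induction.

By Step 1 this applies to $g=\infty$, so $z$ is exact. ∎

### A.3 Proof of Theorem 2

Take a safe set and deliver only its links. Then $M=\mathbf 1\pi^T$ for some $\pi$, and $\operatorname{tr}M=1$ because $M$ is row-stochastic.

Suppose that $d_i$ of these links update node $i$. All matrices are nonnegative, and each update has self-weight at least $1/2$. Hence $M_{ii}\ge2^{-d_i}$, as in [10]. By convexity,

$$1\ge\sum_i2^{-d_i}\ge n\,2^{-\frac1n\sum_id_i}.$$

So each safe set contains at least $n\log_2n$ updates. Theorem 1 gives $f+1$ disjoint safe sets, and each round has at most $n$ updates. Therefore $T\ge(f+1)\log_2n$.

For the exponential graph, one of $f+1$ periods suffers no loss. It produces agreement, which later rounds preserve. ∎

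## Appendix B: Random Losses

### B.1 An anti-concentration lemma

**Lemma 1.** *Let $z_1,\dots,z_N$ be independent Bernoulli$(p)$ variables, with $0<p\le1/2$ and $N\geq1$. For any vector $y_0$ and nonzero vectors $y_1,\dots,y_N$,*

$$\Pr\Big[y_0+\sum_jz_jy_j=0\Big]\le\min\{1-p,\ (2pN)^{-1/2}\}.$$

**Proof.** Given the other variables, at most one value of $z_1$ gives zero. This proves the first bound.

For the second, apply a linear functional that is nonzero on $y_1,\dots,y_N$ to reduce to scalars. Write $z_j=\xi_j\zeta_j$, with independent $\xi_j\sim$ Bernoulli$(2p)$ and fair bits $\zeta_j$. Condition on $\xi$, and let $k=\sum_j\xi_j$. Erdős [17] showed that a sum of $k$ fair bits with nonzero coefficients takes any given value with probability at most $\binom{k}{\lfloor k/2\rfloor}2^{-k}$, which is at most $(k+1)^{-1/2}$. Finally,

$$\mathbb E(k+1)^{-1/2}\le\big(\mathbb E(k+1)^{-1}\big)^{1/2}\le(2p(N+1))^{-1/2}.\qquad∎$$

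### B.2 Proof of Proposition 1

**Upper bound.** List the messages in order of their rounds. Given $z$, scan the list and *select* $g$ if $\alpha_g(z)$ is outside the span of the previously selected signals.

Suppose that $z'$ differs from $z$ only on messages selected for $z$. By (3), $\alpha_g(z')-\alpha_g(z)$ is a combination of the signals $\alpha_h(z')$ of earlier such messages. By induction along the list, the two scans have the same spans and select the same messages. The patterns are therefore partitioned into subcubes whose free coordinates are the selected messages.

The map $M$ is injective on each subcube. To see this, use (2) with $t=T$. The rows $\alpha_h(z')$ of the selected messages are linearly independent. Every column $\Phi_{T,t(h)}(z)u_h$ is nonzero, because $\Phi_{T,t(h)}(z)$ has positive diagonal. So the right side of (2) vanishes only if $z=z'$.

Applying (2) with the all-lost pattern as the base gives

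$$M(z)-I=\sum_h(1-z_h)u_h\alpha_h(z).$$

If $M(z)=J$, the signals thus span a space of dimension at least $\operatorname{rank}(J-I)=n-1$. So $z$ is the only solution in a subcube of dimension at least $n-1$. Its conditional probability there is at most $(1-p)^{n-1}$. Averaging over the subcubes proves the bound.

**Lower bound.** Split the nodes into groups $G_1,\dots,G_m$, with $m\ge2$. Let $G_1$ be a singleton, $G_m$ a singleton or a pair, and all other groups pairs. Call the members of a pair $l_a$ and $r_a$. Call the first singleton $l_1$, and the last singleton, if there is one, $r_m$.

1. Each pair averages its two values with two simultaneous messages.
2. For increasing $a\ge2$, node $l_a$ receives from $l_{a-1}$, with the weight that gives it the mean over $G_1\cup\dots\cup G_a$.
3. For $a=m-1,\dots,2$, node $r_a$ receives from $r_{a+1}$ and obtains the mean over $G_a\cup\dots\cup G_m$.
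4. For each $a<m$, nodes $l_a$ and $r_{a+1}$ receive from each other simultaneously, with the weights that give both the global mean.

Node $l_m$, if present, has the global mean after step 2. All weights lie in $(0,1)$, and each node receives at most three messages. They all arrive with probability at least $(1-p)^{3n}$. ∎

### B.3 Proof of Theorem 3

Call $(i,t)$ *flat* if $Q\Phi_{T,t}(z)e_i=0$. Fix $i$ and $0\le t<r\le T$. Given the other rounds, this vector is an affine function of the losses in round $r$. The coefficient of $z_g$ is

$$-(Q\Phi_{T,r}u_g)\,(v_g^T\Phi_{r-1,t}e_i). \tag{5}$$

Let $N_{i,t,r}$ be the number of nonzero coefficients. It does not depend on the losses in round $r$, so Lemma 1 gives

$$\mathbb E\big[\mathbb 1\{(i,t)\text{ flat}\}\sqrt{N_{i,t,r}}\,\big]\le(2p)^{-1/2}.$$

Let $X$ be the sum of these random variables over all $i,t,r$. Then $\mathbb EX\le nT^2/\sqrt{2p}$.

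Now suppose that $z$ is exact. Every $(i,0)$ is flat and no $(i,T)$ is. Let $t_i$ be the last time at which $(i,t_i)$ is flat. Then $\Phi_{T,t_i}e_i$ is a constant vector, and it is positive because its $i$-th entry is.

Consider a node $j\ne i$ with $t_j\le t_i$. The $j$-th entry of $\Phi_{r,t_i}e_i$ is zero at $r=t_i$ and positive at $r=T$. So some message $g$ into $j$, in a round $r>t_i$, has $v_g^T\Phi_{r-1,t_i}e_i\ne0$. Since $r>t_j$, the pair $(j,r)$ is not flat, and so $Q\Phi_{T,r}u_g\ne0$. Thus (5) is nonzero for this message with $t=t_i$.

Order the nodes by nondecreasing $t_i$. A node $i$ with $a$ predecessors has $\sum_rN_{i,t_i,r}\ge a$, and hence $\sum_r\sqrt{N_{i,t_i,r}}\ge\sqrt a$. Every exact pattern therefore has

$$X\ge\sum_{a=0}^{n-1}\sqrt a\ge\sum_{a=0}^{n-1}\frac a{\sqrt{n-1}}=\frac{n\sqrt{n-1}}2.$$

By Markov's inequality, the probability of exactness is at most $2T^2/\sqrt{2p(n-1)}\le2T^2/\sqrt{pn}$. ∎

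### B.4 Proof of Theorem 4

Each period is free of losses with probability $(1-p)^{n\tau}$, independently of the others. This proves the converse statement.

For the main bound, run the schedule indefinitely from a vector $x^{(0)}$ with distinct entries. Define the *active set* of round $t$ by

$$A_t=\{k:\ x^{(t-1)}_k\ne x^{(t-1)}_{k+h_t}\}.$$

Then $A_1=\mathbb Z_n$, while exactness after $T$ rounds forces $A_t=\emptyset$ for all $t>T$. Set

$$\eta=\frac1{44\tau},\qquad L=\big\lceil\log_{4/3}(p^{-4}\eta^{-5})\big\rceil,\qquad\delta=\exp\Big(-\frac{2\eta^2n}{25L4^L}\Big).$$

For fixed $p$ and large $n$ we have $L\le\tau$. Since $4^L=O_p(\tau^{24.1})$, we also have $\tau\delta\le\exp(-n/\tau^{27})$.

Let $(Px)_k=x_{k+1}$, and define

$$\Lambda_t=\tfrac12(I+P^{h_{t+L}})\,\Phi_{t+L-1,t}(z),\qquad K_t=\mathbb E\Lambda_t=\prod_{s=t+1}^{t+L}\big((1-q_s)I+q_sP^{h_s}\big).$$

Here $q_s=(1-p)/2$ for $s<t+L$, and $q_{t+L}=1/2$. The matrix $K_t$ is doubly stochastic.

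The next lemma says that the active set either grows or evolves almost linearly.

**Lemma 2.** *Conditionally on the rounds before $t$, with probability at least $1-\delta$,*

$$\|\mathbf 1_{A_{t+L}}-K_t\mathbf 1_{A_t}\|_1\le4\big(|A_{t+L}|-|A_t|\big)+11\eta n. \tag{6}$$

**Proof.** Write $A=A_t$, which is fixed by the conditioning, and $A'=A_{t+L}$. Fix a node $k$. Let $\lambda$ be row $k$ of $\Lambda_t$, and put

$$Y=\sum_{j\in A}\lambda_j,\qquad\rho_k=\mathbb EY=(K_t\mathbf 1_A)_k.$$

*Step 1: tree structure.* The hops $h_{t+1},\dots,h_{t+L}$ are distinct powers of two below $n$, so their subset sums are distinct modulo $n$. Hence $\lambda$ arises by splitting a unit mass down a binary tree of depth $L$, with independent splits $(1-\theta,\theta)$. At the root, $\theta=1/2$. Elsewhere, $\theta=0$ with probability $p$ and $\theta=1/2$ otherwise.

Each split has $\mathbb E[(1-\theta)^2+\theta^2]\le3/4$, so $\mathbb E\sum_j\lambda_j^2\le(3/4)^L\le p^4\eta^5$. By Markov's inequality,

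$$\Pr[\max_j\lambda_j>p^2\eta^2]\le\eta. \tag{7}$$

We also claim that

$$\operatorname{Var}Y\le\rho_k(1-\rho_k)/3. \tag{8}$$

This follows by induction up the tree, starting from the deterministic leaves. At a vertex, write $Z=(1-\theta)Z_0+\theta Z_1$, where $\theta,Z_0,Z_1$ are independent with means $q,\mu_0,\mu_1$. With $\mu=\mathbb EZ$,

$$\operatorname{Var}Z=\mathbb E[(1-\theta)^2]\operatorname{Var}Z_0+\mathbb E[\theta^2]\operatorname{Var}Z_1+(\mu_0-\mu_1)^2\operatorname{Var}\theta,$$

$$\mu(1-\mu)=(1-q)\mu_0(1-\mu_0)+q\mu_1(1-\mu_1)+(\mu_0-\mu_1)^2q(1-q).$$

Compare the two lines term by term. We have $\mathbb E[(1-\theta)^2]\le1-q$ and $\mathbb E[\theta^2]\le q$. At the root, $\operatorname{Var}\theta=0$. Elsewhere, $\operatorname{Var}\theta=p(1-p)/4\le(1-p^2)/12=q(1-q)/3$. This proves (8).

*Step 2: fresh randomness.* Condition also on rounds $t+1,\dots,t+L-1$. The two subtrees of the root have disjoint leaves, so

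$$x^{(t+L-1)}_{k+h_{t+L}}-x^{(t+L-1)}_k=\sum_j\pm2\lambda_jx_j^{(t)}.$$

This is affine in the losses of round $t$. The message into $j$ has a nonzero coefficient exactly when $j\in A$ and $\lambda_j>0$. Let $N$ count these nodes, and suppose that $\max_j\lambda_j\le p^2\eta^2$. We use Lemma 1 in the first two of the following cases.

- If $N\ge1/(2p\eta^2)$, then $k\in A'$ with probability at least $1-\eta$.
- If $1\le N<1/(2p\eta^2)$, then $Y\le p/2$, and $k\in A'$ with probability at least $p\ge2Y$.
- If $N=0$, then $Y=0$.

In every case the probability is at least $\min\{1,2Y\}-\eta\ge2Y-Y^2-\eta$. Removing the extra conditioning and using (7) and (8), we obtain

$$\Pr[k\in A']\ge\rho_k+\tfrac23\rho_k(1-\rho_k)-2\eta. \tag{9}$$

*Step 3: concentration.* Since $\sum_k\rho_k=|A|$,

$$R:=\|\mathbf 1_{A'}-\rho\|_1-4(|A'|-|A|)=\sum_k\big[5\rho_k-(3+2\rho_k)\mathbb 1\{k\in A'\}\big].$$

By (9), each summand has expectation at most

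$$5\rho_k-(3+2\rho_k)\rho_k-2\rho_k(1-\rho_k)+10\eta=10\eta.$$

The variable $R$ depends on $nL$ independent loss bits. Changing one bit affects at most $2^{L-1}$ entries of $x^{(t+L-1)}$, and hence at most $2^L$ indicators. So it changes $R$ by at most $5\cdot2^L$. The bounded differences inequality [21] gives

$$\Pr[R>11\eta n]\le\exp\Big(-\frac{2(\eta n)^2}{nL(5\cdot2^L)^2}\Big)=\delta.\qquad∎$$

**Completing the proof.** Let $m=\lceil\tau/L\rceil\le\tau$. Call $m$ consecutive blocks of $L$ rounds an *era*. With probability at least $1-\tau\delta$, inequality (6) holds for every block of a given era. Suppose that it does.

Let $A$ and $B$ be the active sets at the start of this era and of the next, with densities $a$ and $b$. Let $K$ be the product of the $m$ matrices $K_t$. Doubly stochastic matrices do not increase the $\ell_1$ norm, so summing (6) gives

$$\|\mathbf 1_B-K\mathbf 1_A\|_1\le4(b-a)n+n/4.$$

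The circulant matrix $K$ has a factor for every hop. For each nonzero Fourier frequency, some shift $P^{h_s}$ has eigenvalue $-1$. That factor has modulus $|1-2q_s|\le1/2$, and all other factors have modulus at most one. Hence $\|K-J\|_2\le1/2$, and

$$\|K\mathbf 1_A-a\mathbf 1\|_1\le\tfrac n2\sqrt{a(1-a)}\le n/4.$$

Since $\|\mathbf 1_B-a\mathbf 1\|_1=(a+b-2ab)n$, the triangle inequality yields

$$a+b-2ab\le4(b-a)+\tfrac12,\qquad\text{that is,}\qquad b\ge\frac{5a-1/2}{3+2a}.$$

So $a\ge1/2$ implies $b\ge1/2$. The first era starts with $a=1$. With probability at least $1-T\tau\delta$, the active set is therefore nonempty after $T$ eras, and then the first $T$ rounds are not exact. ∎

## Appendix C: Proof of Theorem 5

**Cyclic shifts.** Suppose that round $t$ shifts by $s_t$. Its eigenvalue at frequency $2^a$, for $0\le a<\tau$, is $1-w_t+w_t\exp(2\pi\mathrm i\,2^as_t/n)$. This can vanish only if $2^as_t\equiv n/2\pmod n$, which holds for at most one $a$. Each of these $\tau$ frequencies must be annihilated by at least $f+1$ rounds, since otherwise the outages could remove all such rounds. Thus $T\ge(f+1)\tau$, and $f+1$ periods of the exponential graph attain this.

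**Lower bound for arbitrary permutations.** Suppose that a schedule (1) tolerates $f$ outages. Let $b_t\sim$ Bernoulli$(w_t)$ be independent, and define the node $X(b)$ by

$$P_T^{b_T}\cdots P_1^{b_1}e_0=e_{X(b)}.$$

Given that $b_t=0$ for all $t\in S$, the law of $X$ is a column of the product with the rounds in $S$ removed. It is therefore uniform whenever $|S|\le f$. The functions $\prod_{t\in S}(1-b_t)$ with $|S|\le f$ span the polynomials of degree at most $f$ on $\{0,1\}^T$. Every such polynomial $\varphi$ and every node $k$ thus satisfy

$$\mathbb E\big[\varphi\,\mathbb 1\{X=k\}\big]=\tfrac1n\mathbb E\varphi.$$

We now follow Rao's argument [19]. Let $r=\lfloor f/2\rfloor$. If a polynomial $\psi$ of degree at most $r$ vanishes on $\{X=k\}$, then taking $\varphi=\psi^2$ shows that $\psi$ vanishes everywhere. So the size of $\{X=k\}$ is at least the dimension of this space of polynomials. Summing over $k$,

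$$2^T\ge n\sum_{j=0}^{r}\binom Tj. \tag{10}$$

In particular $T\ge\tau$, and then (10) gives $T\ge\tau+r\log_2\tau-O_f(1)$. Deleting one round of a schedule also shows that

$$N(2r+1)\ge N(2r)+1. \tag{11}$$

**Upper bound.** In a coded one-peer graph, the character $i\mapsto(-1)^{a\cdot i}$ is an eigenvector of every round. Its eigenvalue is $0$ if $a\cdot y_t=1$, and $1$ otherwise. For $a\ne0$, the word $(a\cdot y_t)_t$ is a nonzero codeword. Hence a code of minimum distance at least $f+1$ gives a schedule that tolerates $f$ outages.

Shortened BCH codes have length $T$, distance at least $2r+1$, and dimension at least $T-r\lceil\log_2(T+1)\rceil$ [22, Ch. 9]. Take the least $T$ for which this quantity is at least $\tau$, and pass to a subcode of dimension $\tau$. This gives $N(2r)\le T=\tau+r\log_2\tau+O_r(1)$. Appending a parity bit gives $N(2r+1)\le T+1$. Together with (10), this proves part 3.

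For $r=0$ and $r=1$, the condition $T-r\lceil\log_2(T+1)\rceil\ge\tau$ is equivalent to (10). With (11), this proves part 2. ∎
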